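# Gradient boosting for extremes: overfitting bias of the tail index and choice of parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Empirical Risk Minimization (ERM) for Generalized Pareto regression when the scale ranges over a boosting class and the tail index $\xi$ is constant. In the orthogonal parametrization $\nu=(1+\xi)\sigma$, each unit of average log-likelihood gained by overfitting lowers the estimated tail index by $2(1+\xi)^2/(1+3\xi)$. It follows that the order $Tc/\sqrt k$ in the bound of Lhaut and Lopez, for $T$ steps of size $c$ and $k$ excesses, cannot be improved by any power of $k$ over all VC classes, even for this single parameter. We then compute the leading bias in every parametrization $\omega(\xi)\sigma$. For decision stumps it is an explicit multiple of $(Tc/k)^{2/3}$, and orthogonalization multiplies it by $3(1+\xi)/2$. Up to a constant factor, exactly one parametrization removes it, namely $\sigma(1+\xi)/(1+3\xi)$.

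## 1 Introduction

In insurance and in the study of natural hazards, decisions about rare losses rest on the tail index $\xi$. It determines which moments are finite and how fast high quantiles grow, so an estimate that is too small leads to insufficient reserves. The usual estimate comes from a Generalized Pareto (GP) fit to the excesses over a high threshold (Davison and Smith, 1990).

**Flexible models for the tail.** With covariates, the GP parameters may be learned by trees (Farkas et al., 2024) or by boosting (Velthoen et al., 2023). Since $\xi$ is hard to estimate, it is often kept constant while the scale $\sigma$ varies (Velthoen et al., 2023, Section 3.1.2; Chen and Zhou, 2026).

Lhaut and Lopez (2026) study ERM over the functions that boosting can reach in $T$ steps of size at most $c$. Following Chavez-Demoulin and Davison (2005), they replace $\sigma$ by $\nu=(1+\xi)\sigma$, which is orthogonal to $\xi$. For $k$ excesses they state a stochastic error of order $(1+Tc)\log k/\sqrt k$. One might hope that orthogonality protects $\xi$ from the complexity of the scale fit, so that the factor $Tc$ could be dropped for this parameter.

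We show that it cannot. Overfitting the scale lowers the estimated tail index at a rate that does not depend on the base learners. For oblique stumps in high dimension, the resulting error almost reaches $Tc/\sqrt k$. For ordinary stumps we find its exact constant and a non-orthogonal parametrization that cancels it.

**Bias due to nuisance parameters.** That many nuisance parameters bias a likelihood estimate goes back to Neyman and Scott (1948). In fixed dimension, the adjustment of Cox and Reid (1987) describes the effect, and our Theorem 1 is a nonparametric counterpart of it. Giles et al. (2016) compute the $O(1/k)$ bias of the GP fit without covariates, and Firth (1993) removes such biases by modifying the score. Cattaneo et al. (2019) find the bias of two-step estimators whose first step is a large linear regression.

For general function classes, profile likelihood theory gives sufficient conditions for a negligible bias, typically a nuisance error $o(k^{-1/4})$ (Murphy and van der Vaart, 2000). Recent work constructs other estimators with smaller second-order errors (Gu et al., 2026; Escanciano and Terschuur, 2026). We identify the leading bias of the constrained ERM itself, on both sides of the $k^{-1/4}$ barrier. To our knowledge, this expansion and its dependence on the parametrization are new.

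**Outline.** Section 2 defines the model and the estimators. Section 3 gives the expansions for general classes, and Section 4 applies them to trees. Section 5 concludes. Notation, auxiliary results and proofs are in Appendices A, B and C.

## 2 Gradient boosting with a constant tail index

We observe covariates $x_1,\dots,x_k\in\mathbb R^d$ and independent excesses $Z_1,\dots,Z_k$ with
$$
\mathsf P(Z_i>z)=\bigl(1+\xi_0z/\sigma_0(x_i)\bigr)^{-1/\xi_0},\qquad z>0 .
$$
We condition on the covariates and identify a function with its vector of values in $\mathbb R^k$. All norms are empirical.

This is the conditional law of the excesses when the response has an exact Pareto tail and the threshold $u(x)$ is known, with $\sigma_0=\xi_0u$. Threshold estimation and the GP approximation then cause no error, so our lower bounds owe nothing to them. We measure losses in a unit in which the threshold is of order one.

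**ERM in a general parametrization.** Fix a positive $C^2$ function $\omega$ and put $\phi=\omega(\xi)\sigma$. Velthoen et al. (2023) use $\omega=1$, and Lhaut and Lopez (2026) use $\omega=1+\xi$. The empirical risk is
$$
\widehat R(\phi,\xi)=\frac1k\sum_{i=1}^k\Bigl\{\Bigl(1+\frac1\xi\Bigr)\log\Bigl(1+\frac{\xi\omega(\xi)Z_i}{\phi_i}\Bigr)+\log\frac{\phi_i}{\omega(\xi)}\Bigr\}.
$$
Let $(\hat\phi,\hat\xi)$ be any measurable minimizer over $\mathcal F\times[\xi_L,\xi_U]$, for a class $\mathcal F$ of scale functions. With $\phi_0=\omega(\xi_0)\sigma_0$, define
$$
\hat\delta=\log(\hat\phi/\phi_0),\qquad \widehat G=\widehat R(\phi_0,\xi_0)-\widehat R(\hat\phi,\hat\xi).
$$
We call $\widehat G$ the *overfit*. It is the amount by which the fit beats the truth on the training data.

**Boosting classes.** Let $\mathcal H\subset[-1,1]^k$ be a closed symmetric set of base learners, with convex hull $\mathcal C$. For a set $\mathcal H_0$ of initial functions and a budget $B$, put
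$$
\mathcal F=\operatorname{clamp}(\mathcal H_0+B\,\mathcal C),\tag{1}
$$
where the clamp projects each value on $[\phi_L,\phi_U]$. When $\mathcal H_0=\mathcal H$, $B=Tc$ and $T>k$, Carathéodory's theorem shows that (1) is the clamped class $\operatorname{lin}_T^c(\mathcal H)$ of Lhaut and Lopez (2026). This is the regime of many small steps. Their bound involves $T$ and $c$ only through $B$.

## 3 Sampling theory

### 3.1 Assumptions and discussion

Limits are taken as $k\to\infty$. The design, $\sigma_0$ and the classes may change with $k$. We write $\mathcal N(\epsilon,\cdot)$ for covering numbers in the sup norm on $\mathbb R^k$.

**Assumption 1 (Parameter space).** The numbers $0<\xi_L<\xi_0<\xi_U$ and $0<\phi_L<\phi_U$ are fixed. The values of $\phi_0$ lie in a fixed compact subset of $(\phi_L,\phi_U)$.

**Assumption 2 (Complexity).** The set $\mathcal F\subset[\phi_L,\phi_U]^k$ is closed and contains $\phi_0$. For a fixed $p\in(0,2)$ and some $A=A_k\ge1$,
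$$
\log\mathcal N(\epsilon,\mathcal F)\le CA\epsilon^{-p}\quad\text{for all }\epsilon>0,\qquad r:=(A/k)^{1/(2+p)}\to0 .
$$

Here $r$ is the usual rate for estimating the scale. No convexity is required.

**Assumption 3 (Boosting class).** The class $\mathcal F$ is given by (1), with $\mathcal H_0$ closed and nonempty. For fixed $B_0,\gamma>0$, we have $\mathcal H_0\cup\{\phi_0\}\subset B_0\mathcal C$ and $B\ge k^\gamma$. Moreover $\log\mathcal N(\epsilon,\mathcal C)\le A_0\epsilon^{-p}$ for all $\epsilon>0$, where $p\in(0,2)$ is fixed, $A_0=A_{0,k}\ge1$ and $A:=A_0B^p=o(k)$.

Assumption 3 implies Assumption 2 for large $k$. Lemma 5 verifies its entropy condition for trees.

We do not use the Fisher information condition of Lhaut and Lopez (2026, Assumption 6). It bounds the $L_1$ norm on $\operatorname{lin}(\mathcal H)$ by the norm of a linear map into $\mathbb R^2$, so it cannot hold when that space has dimension three or more. Our comparisons with their Theorem 2 therefore concern the order of its bound.

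Below, $N_k$ is the usual first-order error of the likelihood estimate, defined in Appendix C. It is an average of centered i.i.d. variables, depends neither on $\mathcal F$ nor on $\omega$, and satisfies
$$
\sqrt k\,N_k\rightsquigarrow \mathrm N\bigl(0,(1+\xi_0)^2\bigr).
$$
By *bias* we mean the next term of the expansion in probability. The letter $\theta$ denotes a positive constant that depends only on $p$ and, where relevant, on $\gamma$.

### 3.2 Overfitting error

**Theorem 1.** *Let $\omega=1+\xi$. Under Assumptions 1 and 2, we have $\|\hat\delta\|_2=O_{\mathsf P}(r)$, $\widehat G=O_{\mathsf P}(r^2)$ and*
$$
\hat\xi-\xi_0=N_k-\frac{2(1+\xi_0)^2}{1+3\xi_0}\,\widehat G+O_{\mathsf P}\bigl(r^{2+\theta}+\|\hat\delta\|_3^3\bigr).
$$

Since $\widehat G\ge0$, the bias points towards lighter tails. Its coefficient is the same for every class and every design. For an order of magnitude, take $\xi_0=1/4$ and the $1417$ excesses of the application in Lhaut and Lopez (2026). The bias term then equals one standard error when the total overfit $k\widehat G$ is about $26$.

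The cubic remainder matters only if the error of the scale is concentrated in spikes. The next theorem excludes this for boosting classes.

### 3.3 Effect of the parametrization

Let $I=1/(1+2\xi_0)$ and let $g$ be a standard Gaussian vector in $\mathbb R^k$. Put
$$
\Phi(v)=\sqrt I\,\langle g,v\rangle-\frac I2\|v\|_2^2,\qquad 
\mathcal G(b)=\mathsf E\sup_{v\in b\,\mathcal C/\sigma_0}\Phi(v).
$$
The function $\mathcal G$ is concave and nondecreasing, and $\mathcal G(0)=0$. Its right derivative thus satisfies $0\le b\mathcal G'(b)\le\mathcal G(b)$. We write $b=B/\omega(\xi_0)$ for the budget in units of $\sigma$.

**Theorem 2.** *Under Assumptions 1 and 3, for every $\omega$,*
$$
\hat\xi-\xi_0=N_k-(1+\xi_0)^2\Bigl\{\frac{2\,\mathcal G(b)}{1+3\xi_0}-\Bigl(\frac1{1+\xi_0}-\frac{\omega'(\xi_0)}{\omega(\xi_0)}\Bigr)b\,\mathcal G'(b)\Bigr\}+O_{\mathsf P}(r^{2+\theta}).
$$
*Moreover $\mathcal G(b)\le Cr^2$, $\|\hat\delta\|_3^3=O_{\mathsf P}(r^{2+\theta})$, and*
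$$
\widehat G=\mathcal G(b)+O_{\mathsf P}(r^{2+\theta}),\qquad \frac I2\|\hat\delta\|_2^2=\mathcal G(b)-b\,\mathcal G'(b)+O_{\mathsf P}(r^{2+\theta}).
$$

At a given $b$, the overfit and the error of the scale have the same leading terms in all parametrizations. The bias of $\hat\xi$ does not. Indeed, a budget $B$ for $\phi$ is a budget $B(1+\xi)/\omega(\xi)$ for $\nu$. When this quantity increases with $\xi$, a heavier tail gives the scale more freedom, which offsets the downward bias. The orthogonal parametrization has no such offset.

Since $1/(1+\xi_0)<4/(1+3\xi_0)$, the term in braces is never larger in absolute value for $\omega=1$ than for $\omega=1+\xi$. At a given $b$, orthogonalization therefore never reduces the leading bias, whatever the base learners.

## 4 Application to trees

Throughout this section, Assumption 1 holds and $\mathcal F$ is given by (1), with $\mathcal H_0=\mathcal H$ and $\phi_0\in B_0\mathcal C$. The dimension $d$ is fixed and leaf values range over $[-1,1]$.

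### 4.1 Stumps: exact bias and its removal

Define
$$
\omega_*(\xi)=\frac{1+\xi}{1+3\xi}.
$$

**Theorem 3.** *Let $\mathcal H$ be the class of decision stumps and let $k^\gamma\le B\le k^{1-\gamma}$. Suppose that one of the following holds.*

*(i) $d=1$ and the $x_i$ are distinct.*

*(ii) $\sigma_0$ is constant and the $x_i$ are i.i.d. with independent continuous coordinates.*

*Then*
$$
\hat\xi-\xi_0=N_k-\frac{(1+\xi_0)^2}{6}\Bigl(\log\frac{\omega}{\omega_*}\Bigr)'(\xi_0)\Bigl(\frac{d\,\|1/\sigma_0\|_2^2}{1+2\xi_0}\Bigr)^{1/3}\Bigl(\frac{6\pi b}{k}\Bigr)^{2/3}+O_{\mathsf P}\Bigl(k^{-\theta}\Bigl(\frac Bk\Bigr)^{2/3}\Bigr).
$$

In case (i), the true scale can be any function of bounded variation. The factor that depends on $\omega$ takes the following values.

| Boosted parameter | $(\log(\omega/\omega_*))'(\xi)$ |
|---|---|
| $(1+\xi)\sigma$ | $3/(1+3\xi)$ |
| $\sigma$ | $2/\{(1+\xi)(1+3\xi)\}$ |
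| $(1+\xi)\sigma/(1+3\xi)$ | $0$ |

At a given $b$, orthogonalization multiplies the bias by $3(1+\xi_0)/2$. In the first two parametrizations, $\sqrt k(\hat\xi-\xi_0)$ has a centered normal limit if and only if $B=o(k^{1/4})$, and it tends to $-\infty$ in probability when $B/k^{1/4}\to\infty$.

The leading bias vanishes for all $\xi_0$ if and only if $\omega$ is a multiple of $\omega_*$. This choice needs no pilot estimate and no sample splitting. It keeps the efficient normal limit up to $B=k^{1/4+\theta}$.

### 4.2 Deeper and oblique trees: lower bounds

An oblique stump is a tree with a single split along an arbitrary hyperplane.

**Theorem 4.** *Let $\omega=1+\xi$. The following bounds hold with probability tending to one.*

*(a) Let $\mathcal H$ be the class of trees of depth at most $D$, for a fixed $D\ge1$. If one coordinate of the design has distinct values and $k^\gamma\le B\le k^{1-\gamma}$, then*
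$$
C^{-1}(B/k)^{2/3}\le\xi_0+N_k-\hat\xi\le C(B/k)^{2/3}(\log k)^{2D}.
$$

*(b) Let $\mathcal H$ be the class of oblique stumps, and let the $x_i$ be i.i.d. uniform on $[0,1]^d$ with $d\ge2$. If $B/k^{1/(4d)}\to\infty$ and $B\le\sqrt k$, then*
$$
C^{-1}\varrho\le\xi_0-\hat\xi\le C\varrho\log k,\qquad \varrho=\frac{B}{\sqrt k}\,(B\sqrt k)^{-1/(2d+1)}.
$$

Oblique stumps form a VC class, and $\varrho\ge k^{-1/(2d+1)}B/\sqrt k$. Taking $d$ large shows that no bound of order $k^{-\epsilon}(1+Tc)/\sqrt k+1/\sqrt k$, with $\epsilon>0$, holds for the orthogonal ERM over all VC classes. This is so even when the data are exactly GP and both true parameters are constant.

## 5 Conclusion

Orthogonality removes the first-order effect of the scale on the tail index. The second-order effect is proportional to the overfit, makes the tail look lighter, and dominates for large budgets. For stumps in the settings of Theorem 3, boosting $\sigma(1+\xi)/(1+3\xi)$ cancels it.

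Our results concern the ERM with a constant tail index. They do not describe the path of the greedy algorithm, for which orthogonality may still help numerically. The exponent $\theta$ is small and has not been optimized. By Theorem 2, $\omega_*$ would also cancel the bias for deeper trees if $b\mathcal G'(b)/\mathcal G(b)\to2/3$. Theorem 4(a) suggests this limit, but we have proved it only for stumps.

## A Notation

- $\langle v,w\rangle=k^{-1}\sum_iv_iw_i$, $\|v\|_j^j=k^{-1}\sum_i|v_i|^j$ and $\bar v=\langle v,1\rangle$. Operations on vectors act coordinatewise, and scalars are identified with constant vectors.
- $I=1/(1+2\xi_0)$, $\kappa=2/(1+3\xi_0)$ and $\nu_0=(1+\xi_0)\sigma_0$.
- $C$ and $\theta$ are positive constants that may change from line to line. They depend neither on $k$ nor on the design. We take $k$ large.
- A set $\mathcal A\subset\mathbb R^k$ is *tame* if $\log\mathcal N(\epsilon,\mathcal A)\le CA\epsilon^{-p}$ for all $\epsilon>0$. Subsets, sums and coordinatewise $C$-Lipschitz images of tame sets are tame.
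- A *fine partition* has at most $\exp(CAr^{-p/2})$ cells, each of sup-norm diameter at most $\sqrt r$. Every tame set has one.
- We often use $k^{-1/2}\le\sqrt{A/k}=r^{1+p/2}$.

## B Auxiliary results

Up to an additive constant, the loss of $Z_i$ at shape $\xi$ and orthogonal scale $\nu_{0i}e^\eta$ is
$$
\ell_i(\xi,\eta)=-\Bigl(1+\frac1\xi\Bigr)\log V_i+\eta-\log(1+\xi),\qquad V_i=\Bigl(1+\xi(1+\xi)e^{-\eta}\frac{Z_i}{\nu_{0i}}\Bigr)^{-1}.
$$
The random functions $\ell_i$ are i.i.d. For $\eta\in\mathbb R^k$, put
$$
\widehat{\mathcal L}(\xi,\eta)=\frac1k\sum_i\{\ell_i(\xi,\eta_i)-\ell_i(\xi_0,0)\},\qquad \mathcal L=\mathsf E\widehat{\mathcal L},\qquad \mathcal D(\eta)=\mathcal L(\xi_0,\eta).
$$
Each term of $\mathcal L$ is a smooth Kullback–Leibler divergence that vanishes only at $(\xi_0,0)$. Its Hessian there is the Fisher information $\operatorname{diag}((1+\xi_0)^{-2},I)$. Hence, for $\xi\in[\xi_L,\xi_U]$ and $\|\eta\|_\infty\le C$,
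$$
\mathcal L(\xi,\eta)\ge C^{-1}\{(\xi-\xi_0)^2+\|\eta\|_2^2\},\qquad \mathcal D(\eta)=\frac I2\|\eta\|_2^2+O(\|\eta\|_3^3).\tag{2}
$$

**Lemma 1 (Derivatives of the loss).** *On compact subsets of $(0,\infty)\times\mathbb R$, each derivative of $\ell_i$ that involves $\eta$ is bounded by a constant. The other derivatives have envelopes with all moments finite. At $(\xi_0,0)$, put*
$$
\varepsilon_i=-\partial_\eta\ell_i,\qquad q_i=\partial_\xi\partial_\eta\ell_i-\kappa\varepsilon_i .
$$
*Then $\mathsf E\varepsilon_i=\mathsf Eq_i=\mathsf E\varepsilon_iq_i=0$, $\mathsf E\varepsilon_i^2=I$ and $\mathsf E\,\partial_\xi\partial_\eta^2\ell_i=-\kappa I$.*

*Proof.* We have $\partial_\eta V=V(1-V)$ and $\partial_\xi V=-V(1-V)(1+2\xi)/\{\xi(1+\xi)\}$. With $\alpha=1/\xi$, this gives
$$
-\partial_\eta\ell=\alpha-(1+\alpha)V,\qquad \partial_\xi\partial_\eta\ell=Q(V):=\alpha^2(1-V)\{1-(1+2\xi)V\}.
$$
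The bounds follow because $0<V<1$ and $\log(1+Z_i/\nu_{0i})$ has all moments.

At $(\xi_0,0)$, the variable $V$ has density $\alpha v^{\alpha-1}$ on $(0,1)$, which gives the first two moments of $\varepsilon$. The product of $Q$ and this density is the derivative of $\alpha^2v^\alpha(1-v)^2$. Thus $\mathsf EQ(V)=0$ and, integrating by parts,
$$
\mathsf E[Q(V)\varepsilon]=(1+\alpha)\alpha^2\int_0^1v^\alpha(1-v)^2\,dv=\frac{2\alpha^2}{(\alpha+2)(\alpha+3)}=\kappa I .
$$
Finally, $\mathsf E\,\partial_\xi\partial_\eta^2\ell=\int_0^1Q'(v)\,\alpha v^\alpha(1-v)\,dv=-\mathsf E[Q(V)\varepsilon]$. ∎

**Lemma 2 (Chaining).** *Let $\mathcal A$ be tame, with $\|v\|_2\le\rho\le C$ on $\mathcal A$. Let $\psi_i$ be independent centered random functions with $\psi_i(0)=0$, and put $W=\sup_{v\in\mathcal A}|k^{-1}\sum_i\psi_i(v_i)|$.*

*(a) If $|\psi_i'|\le C$, or if $\psi_i(a)=g_ia$, then $\mathsf EW\le C\rho^{1-p/2}r^{1+p/2}$.*

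*(b) If $|\psi_i'(a)|\le C|a|$ and $\mathcal A\subset[-C,C]^k$, then $\mathsf EW\le C\rho\, r^{1+p/2}$.*

*Proof.* By Hoeffding's inequality, the increments are sub-Gaussian, at scale $C\|v-v'\|_2/\sqrt k$ in (a) and $C\rho\|v-v'\|_\infty/\sqrt k$ in (b). Apply Dudley's entropy bound to $\mathcal A\cup\{0\}$, integrating up to $\rho$ in (a) and up to $C$ in (b). ∎

The next lemma uses the smoothed maximum and the Lindeberg method, as in Chatterjee (2006) and Chernozhukov et al. (2016). Working cell by cell removes any need for the vectors to have small coordinates.

**Lemma 3 (Gaussian replacement).** *Let $\mathcal A$ be tame, with $\|v\|_2\le Cr$ on $\mathcal A$. For a bounded deterministic function $\Pi$, put $F_{\mathcal A}(u)=\sup_{v\in\mathcal A}\{\langle u,v\rangle-\Pi(v)\}$. Let $u$ have i.i.d. centered coordinates, bounded by $C$, with variance $s^2$. The following bounds hold uniformly in $\Pi$.*

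*(a) $\mathsf E|F_{\mathcal A}(u)-\mathsf EF_{\mathcal A}(sg)|\le Cr^{2+\theta}$.*

*(b) If $\mathcal A=\bigcup_{j\le J}\mathcal A_j$ and $\log J\le CAr^{-p/2}$, then $\mathsf EF_{\mathcal A}(sg)\le\max_j\mathsf EF_{\mathcal A_j}(sg)+Cr^{2+\theta}$.*

*Proof.* Each $F_{\mathcal A_j}$ is convex and $Cr/\sqrt k$-Lipschitz for the Euclidean norm. It is therefore sub-Gaussian about its mean at that scale, both at $u$ and at $sg$ (Boucheron et al., 2013, Theorems 7.12 and 5.6). Hence
$$
\mathsf E\bigl|F_{\mathcal A}(u)-\max_j\mathsf EF_{\mathcal A_j}(u)\bigr|\le Cr\sqrt{\log(2J)/k}\le Cr^{2+p/4},
$$
and likewise for $sg$. This proves (b). It also reduces (a) to comparing the two expectations on one cell of a fine partition. Translating the cell changes neither expectation, so we may assume that $\|v\|_\infty\le\sqrt r$ on $\mathcal A$.

*Discretization.* Take a sup-norm net $\mathcal A'\subset\mathcal A$ of mesh $r^{21/20}$. Since $A=kr^{2+p}$ and $p<2$, we can arrange $\log|\mathcal A'|\le Ckr^{19/10}$. Replace $v$ by its nearest net point in the linear term only. By Lemma 2(a), this changes each expectation by at most $Cr^{2+(2-p)/40}$. The supremum becomes $\max_{v\in\mathcal A'}\{\langle u,v\rangle-\Pi'(v)\}$ for a deterministic $\Pi'$. With $\beta=r^{-1/5}$, this maximum is within $\log|\mathcal A'|/(\beta k)\le Cr^{21/10}$ of
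$$
F(u)=\frac1{\beta k}\log\sum_{v\in\mathcal A'}\exp\bigl(\beta k\{\langle u,v\rangle-\Pi'(v)\}\bigr).
$$
Let $\mathbb G_u$ denote the average over $\mathcal A'$ with weights proportional to these summands. Then $|\partial_i^3F(u)|\le8\beta^2k^{-1}\mathbb G_u|v_i|^3$. Since $\beta\sqrt r\le1$, changing $u_i$ by $y$ multiplies each normalized weight by a factor between $e^{-2|y|}$ and $e^{2|y|}$.

*Interpolation.* Independently for each $i$, let $w_i$ equal $u_i$ with probability $z$ and $sg_i$ otherwise. Write $w^{i,y}$ for $w$ with its $i$-th coordinate set to $y$. Then
$$
\frac{d}{dz}\mathsf EF(w)=\sum_i\mathsf E\{F(w^{i,u_i})-F(w^{i,sg_i})\}.
$$
Expand both terms about $w^{i,0}$. The first two moments match, so the $i$-th summand is at most $C\beta^2k^{-1}\mathsf E\,\mathbb G_{w^{i,0}}|v_i|^3$ in absolute value. By independence,
$$
\mathsf E\,\mathbb G_w|v_i|^3\ge\mathsf Ee^{-2|w_i|}\;\mathsf E\,\mathbb G_{w^{i,0}}|v_i|^3 .
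$$
The derivative is therefore bounded by $C\beta^2\max_{\mathcal A'}\|v\|_3^3\le C\beta^2r^{5/2}=Cr^{21/10}$. Integrate over $z\in[0,1]$. ∎

Define the coordinatewise map $\tau(v)=\log\{\operatorname{clamp}(\phi_0(1+v))/\phi_0\}$. By Assumption 1, its coordinates are uniformly bounded and Lipschitz, and
$$
\tau_i(a)=a+O(a^2),\qquad |\tau_i(a)|\ge C^{-1}\min(|a|,1).\tag{3}
$$
The next proof uses a symmetrization in the spirit of Anderson (1955).

**Lemma 4 (Absence of spikes).** *Let $\mathcal V$ be tame, compact, convex and symmetric, and fix a fine partition of it. Let $\mathcal V^\flat\subset\mathcal V$ consist of the vectors $(v-v')/2$, where $v,v'$ lie in the same cell and $\|v-v'\|_2\le Cr$ for a large enough $C$.*

*(a) We have $\mathsf E\sup_{\mathcal V}\Phi\le Cr^2$ and $\mathsf E\sup_{\mathcal V}\Phi\le\mathsf E\sup_{\mathcal V^\flat}\Phi+Cr^{2+\theta}$.*

*(b) There is a fixed $c_0>0$ such that, for each fixed $K$,*
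$$
\mathsf E\sup_{\delta\in\tau(\mathcal V),\ \|\delta\|_2\le Kr}\bigl\{\sqrt I\langle g,\delta\rangle-\mathcal D(\delta)+c_0\|\delta\|_3^3\bigr\}\le\mathsf E\sup_{\mathcal V}\Phi+Cr^{2+\theta}.
$$

*Proof.* (b) By (2), we can choose $c_0$ so that every coordinate contributes a nonnegative amount to $\Pi(\delta)=\mathcal D(\delta)-c_0\|\delta\|_3^3$. Let $\mathcal U$ be the part of one cell on which $\|\tau(v)\|_2\le Kr$. By Lemma 3(b), it suffices to bound the expected supremum over $\tau(\mathcal U)$.

Fix $v^0\in\mathcal U$ and let $E=\{i:|v^0_i|>r^{1/4}\}$. By (3), $|E|\le Ckr^{3/2}$. For $v\in\mathcal U$, put $\tilde v=v-v^01_E$. On $E$ we have $|\tilde v_i|\le\sqrt r$, so $\|\tilde v1_E\|_2\le Cr^{5/4}$. Off $E$ we have $|v_i|\le2r^{1/4}$. Therefore (2) and (3) give
$$
\|\tilde v\|_2\le Cr,\qquad\|\tau(v)-\tau(v^0)1_E-\tilde v\|_2\le Cr^{5/4},\qquad \Pi(\tau(v))\ge\frac I2\|\tilde v\|_2^2-Cr^{9/4}.
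$$
The variable $\langle g,\tau(v^0)1_E\rangle$ is centered and does not depend on $v$. By Lemma 2(a), the expected supremum over $\tau(\mathcal U)$ is thus at most $\mathsf E\sup_{v\in\mathcal U}\Phi(\tilde v)+Cr^{2+\theta}$.

For $v,v'\in\mathcal U$, concavity gives
$$
\tfrac12\Phi(\tilde v)+\tfrac12\Phi(-\tilde v')\le\Phi\bigl((v-v')/2\bigr).
$$
Since $g$ is symmetric, the suprema of $\Phi(\tilde v)$ and $\Phi(-\tilde v')$ have the same mean. Hence $\mathsf E\sup_{v\in\mathcal U}\Phi(\tilde v)\le\mathsf E\sup_{\mathcal V^\flat}\Phi$, which proves (b).

(a) Let $W$ be the supremum of $\sqrt I\langle g,v\rangle$ over $v\in\mathcal V$ with $\|v\|_2\le\rho=Kr$. For a large fixed $K$, Lemma 2(a) gives $\mathsf EW\le I\rho^2/4$. If $v\in\mathcal V$ and $\|v\|_2=\lambda\rho$ with $\lambda\ge1$, then $v/\lambda\in\mathcal V$, so
$$
\Phi(v)\le\lambda(W-\mathsf EW)-I\lambda^2\rho^2/4\le(W-\mathsf EW)^2/(I\rho^2).
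$$
By the Gaussian Poincaré inequality, the right side has mean at most $1/k\le r^{2+p}$. This proves the first bound and lets us restrict to $\|v\|_2\le Kr$. For the second bound, repeat the proof of (b) with $\tau$ the identity and $\Pi=\frac I2\|\cdot\|_2^2$. ∎

**Lemma 5 (Entropy of trees).** *For every design, $\log\mathcal N(\epsilon,\mathcal C)$ is at most $C(\log k)^{2D+1}/\epsilon$ for trees of depth at most $D$. It is at most $C\epsilon^{-2d/(d+1)}\log k$ for oblique stumps with $d\ge2$.*

*Proof.* We may assume $\epsilon<1$. Rank the design along each coordinate and let $L=\lceil\log_2k\rceil+1$. Call a *box* an intersection of $D$ dyadic intervals of ranks, indexed by the $D$-tuple of intervals. Each leaf is a disjoint union of at most $L^D$ boxes. Each design point lies in $m=(dL)^D$ boxes, so at most $km$ boxes are nonempty.

An element of $\mathcal C$ is thus a combination of box indicators whose coefficients have $\ell_1$ norm at most $(2L)^D$. Round the coefficients towards zero to multiples of $\epsilon/m$. This costs at most $\epsilon$ in sup norm and leaves at most $(2km+1)^{(2L)^Dm/\epsilon}$ possibilities.

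For oblique stumps we use the following theorem (Matoušek et al., 1993; Matoušek, 1995). Suppose that a set system has $O(n^d)$ traces on any $n$ elements, with $d>1$. Then every finitely supported probability measure is within $\epsilon$, uniformly over the system, of an average of $O(\epsilon^{-2d/(d+1)})$ point masses.

Take half-spaces as the elements and, for each $x$, the set of half-spaces containing $x$. The hypothesis holds because an arrangement of $n$ hyperplanes has $O(n^d)$ faces. An element of $\mathcal C$ is a difference of two positive mixtures of half-space indicators, each of mass at most $2$. Discretize the two masses and apply the theorem to each mixture. Half-spaces have $O(k^{d+1})$ traces on the design, which gives the bound. ∎

Put $\mathrm{TV}(f)=\sum_{i<k}|f_{i+1}-f_i|$ and $\mathrm{TV}_0(f)=\mathrm{TV}(f)+|f_1|+|f_k|$. The constant in the next lemma comes from the energy of the Brownian taut string. This energy was studied by Lifshits and Setterqvist (2015) and determined through truncated variation by Lifshits and Podchishchailov (2024). We need a discrete version with a rate. The level-set argument follows Chambolle (2005).

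**Lemma 6 (Taut string).** *Let $y_i\sim\mathrm N(0,\Delta_i)$ be independent, with $C^{-1}\le\Delta_i\le C$, and put $\Theta=\sum_i\Delta_i$ and $\Psi(f)=\sum_i(y_if_i-\Delta_if_i^2/2)$. Let $\mathrm V$ be a seminorm with $\mathrm{TV}\le\mathrm V\le\mathrm{TV}_0$, and put $P_{\mathrm V}(\lambda)=\max_f\{\Psi(f)-\lambda\mathrm V(f)\}$. For $k^{\gamma/4}\le\lambda\le k^{1/3-\gamma/4}$ and $k^\gamma/C\le b\le Ck^{1-\gamma}$,*
$$
\mathsf EP_{\mathrm V}(\lambda)=\frac{\pi^2\Theta}{48\lambda^2}\{1+O(k^{-\theta})\},\qquad \mathsf E\max_{\mathrm V(f)\le2b}\Psi(f)=\frac{\Theta^{1/3}(6\pi b)^{2/3}}4\{1+O(k^{-\theta})\}.
$$

*Proof. Level sets.* For $m>0$ and $S\subset\{1,\dots,k\}$, let
$$
J_m^\pm(S)=\sum_{i\in S}(\pm y_i-m\Delta_i)-\lambda\mathrm{TV}_0(1_S),\qquad U_m(\lambda)=\max_SJ_m^+(S).
$$
Each maximal interval of $S$ costs $2\lambda$. By the layer-cake formula,
$$
\Psi(f)-\lambda\mathrm{TV}_0(f)=\int_0^\infty\bigl[J_m^+(\{f>m\})+J_m^-(\{f<-m\})\bigr]dm .
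$$
The total penalty of a pair $(S,S')$ does not increase when the pair is replaced by $(S\cup S',S\cap S')$ or by $(S\setminus S',S'\setminus S)$. The first replacement shows that maximizers of $J_m^\pm$ decrease with $m$. The second shows that maximizers of $J_m^+$ and $J_{m'}^-$ are disjoint. The maximizers are therefore the level sets of a single $f$, and
$$
\mathsf EP_{\mathrm{TV}_0}(\lambda)=2\int_0^\infty\mathsf EU_m(\lambda)\,dm .
$$

*Reflection.* Realize the $y_i$ as increments of a Brownian motion $W$ along a grid of $[0,\Theta]$, and let $X_t=W_t-mt$. Let $Y=Y_0+X+\mathsf L-\mathsf U$ be the stationary reflection of $X$ in $[0,w]$, where $\mathsf L$ and $\mathsf U$ increase only at $0$ and at $w$ respectively (Harrison, 1985). Itô's formula for $Y$ and for $e^{2mY}$ gives $\mathsf E\mathsf L_\Theta-\mathsf E\mathsf U_\Theta=m\Theta$ and $\mathsf E\mathsf L_\Theta=e^{2mw}\mathsf E\mathsf U_\Theta$. Thus
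$$
\mathsf E\mathsf U_\Theta=\frac{m\Theta}{e^{2mw}-1},\qquad 2\int_0^\infty\frac{m\Theta}{e^{2mw}-1}\,dm=\frac{\pi^2\Theta}{12w^2}.\tag{4}
$$

*Upper bound.* For $s<t$ we have $X_t-X_s-w\le\mathsf U_t-\mathsf U_s$. Hence $U_m(\lambda)\le\mathsf U_\Theta$ when $w=2\lambda$. The layer-cake formula also holds for $\mathrm{TV}$. We always have $\mathrm{TV}(1_S)\ge\mathrm{TV}_0(1_S)-2$, and we have $\mathrm{TV}(1_S)\ge\mathrm{TV}_0(1_S)/2$ unless $S$ is the whole set. Use the first bound for $m\le1$ and the second for $m>1$. By (4),
$$
\mathsf EP_{\mathrm{TV}}(\lambda)\le2\int_0^1\{\mathsf EU_m(\lambda)+2\lambda\}dm+2\int_1^\infty\mathsf E\{U_m(\lambda/2)+(W_\Theta-m\Theta)_+\}dm\le\frac{\pi^2\Theta}{48\lambda^2}+C\lambda .
$$

*Lower bound.* Take $m\le1$ and $w=2\lambda+2\log k$. For each excursion of $Y$ away from $0$ that reaches $w$, take the interval $(s,t]$ from its start to its last visit to $w$. Include the incomplete first and last excursions. These intervals carry all the increase of $\mathsf U$. On each of them $X_t-X_s-w=\mathsf U_t-\mathsf U_s$, except that the initial one loses $Y_0\le w$.

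With probability $1-O(k^{-4})$, the oscillation of $X$ on every grid cell is at most $\log k$. On that event, rounding the endpoints down to the grid gives $U_m(\lambda)\ge\mathsf U_\Theta-w$. Itô's formula for $Y^2$ gives $2w\mathsf U_\Theta\le w^2+\Theta+2\int Y\,dW$, so $\mathsf E\mathsf U_\Theta^2\le Ck^2$. Since $U_m\ge0$, the Cauchy–Schwarz inequality yields $\mathsf EU_m(\lambda)\ge\mathsf E\mathsf U_\Theta-C\lambda$.

Integrate over $m\le1$. The part of the integral in (4) beyond $1$ is $O(ke^{-w})$. As $P_{\mathrm{TV}_0}\le P_{\mathrm V}\le P_{\mathrm{TV}}$, the first claim follows, with relative error $O(\log k/\lambda+\lambda^3/k)$.

*Constrained problem.* By Lagrange duality, the constrained maximum is the minimum over $\lambda\ge0$ of the convex function $P_{\mathrm V}(\lambda)+2b\lambda$. Its deterministic counterpart $\pi^2\Theta/(48\lambda^2)+2b\lambda$ is smallest at $\lambda_*=\{\pi^2\Theta/(48b)\}^{1/3}$, where it equals
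$$
3b\lambda_*=\Theta^{1/3}(6\pi b)^{2/3}/4 .
$$
Evaluating at $\lambda_*$ gives the upper bound.

Next, $\sqrt{2P_{\mathrm V}(\lambda)}=\max\{\sum_iy_if_i-\lambda\mathrm V(f):\sum_i\Delta_if_i^2\le1\}$ has variance at most one, by the Gaussian Poincaré inequality. So, for each $\lambda\asymp\lambda_*$, the random and deterministic functions differ by at most $Ck^{-\theta}b\lambda_*$ in $L_1$. Let $h=k^{-\theta/4}$. With probability $1-O(h)$, they differ by at most $h^3b\lambda_*$ at $\lambda_*$ and at $(1\pm h)\lambda_*$. The two outer values then exceed the middle one by an amount of order $h^2b\lambda_*$. By convexity, the minimum is at least $3b\lambda_*(1-Ch^2)$. It is always nonnegative, so the lower bound on its mean follows. ∎

## C Proofs

### Proof of Theorem 1

We keep $\omega$ general until the last step. Put
$$
\mu(\xi)=\log\frac{(1+\xi)\,\omega(\xi_0)}{(1+\xi_0)\,\omega(\xi)},\qquad N_k=-(1+\xi_0)^2\,\partial_\xi\widehat{\mathcal L}(\xi_0,0).
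$$
For $\phi\in\mathcal F$ and $\eta=\log(\phi/\phi_0)+\mu(\xi)$, we have $\widehat R(\phi,\xi)-\widehat R(\phi_0,\xi_0)=\widehat{\mathcal L}(\xi,\eta)$. Call such pairs $(\xi,\eta)$ admissible. Their second components form a bounded tame set. Write $\hat t=\hat\xi-\xi_0$, $\hat\eta=\hat\delta+\mu(\hat\xi)$ and
$$
M(\eta)=\langle\varepsilon,\eta\rangle-\mathcal D(\eta).
$$

**Localization.** The process $\widehat{\mathcal L}-\mathcal L$ at $(\xi,\eta)$ is the sum of three terms:

- its value at $(\xi,0)$;
- its value at $(\xi_0,\eta)$;
- the integral over $\xi'$, from $\xi_0$ to $\xi$, of the centered average of $\partial_\xi\ell_i(\xi',\eta_i)-\partial_\xi\ell_i(\xi',0)$.

Restrict to $|\xi-\xi_0|\le\rho$ and $\|\eta\|_2\le\rho$. By Lemmas 1 and 2(a), the expected suprema of their absolute values are at most $C\rho k^{-1/2}$, $C\rho^{1-p/2}r^{1+p/2}$ and $C\rho^{2-p/2}r^{1+p/2}$. Together with (2), peeling (van der Vaart and Wellner, 1996, Theorem 3.4.1) gives
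$$
|\hat t|+\|\hat\eta\|_2+\|\hat\delta\|_2=O_{\mathsf P}(r).
$$
From now on we work on the event that this sum is at most $Kr$, for a large fixed $K$. This suffices because no exponent below depends on $K$. Call a pair *local* if it is admissible and $|\xi-\xi_0|,\|\eta\|_2\le CKr$.

Apply Lemma 2(b) to the second term above, after subtracting its linear part. Uniformly over local pairs,
$$
\widehat{\mathcal L}(\xi,\eta)=\mathcal L(\xi,\eta)-\langle\varepsilon,\eta\rangle+O_{\mathsf P}(r^{2+p/2}).\tag{5}
$$
Apply it in the same way to $\partial_\xi\ell_i(\xi_0,\cdot)$. By Lemma 1, the linear part is $\langle\kappa\varepsilon+q,\eta\rangle$ and the mean is $-\frac{\kappa I}2\|\eta\|_2^2+O(\|\eta\|_3^3)$. With (2), we obtain
$$
\partial_\xi\widehat{\mathcal L}(\xi_0,\hat\eta)-\partial_\xi\widehat{\mathcal L}(\xi_0,0)=\kappa M(\hat\eta)+\langle q,\hat\eta\rangle+O_{\mathsf P}(r^{2+p/2}+\|\hat\eta\|_3^3).\tag{6}
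$$

**Analysis of the term $\langle q,\hat\eta\rangle$.** Chaining alone bounds this term by $O_{\mathsf P}(r^2)$, which is not enough. We use the optimality of $\hat\eta$.

Let $\mathcal A$ be the set of second components of local pairs. Let $\Pi(\eta)$ be the infimum of $\mathcal L(\xi,\eta)$ over the $\xi$ for which $(\xi,\eta)$ is local. By (5), in the notation of Lemma 3,
$$
\langle\varepsilon,\hat\eta\rangle-\Pi(\hat\eta)\ge F_{\mathcal A}(\varepsilon)-O_{\mathsf P}(r^{2+p/2}).
$$
Hence, for deterministic $|h|\le1$,
$$
h\langle q,\hat\eta\rangle\le F_{\mathcal A}(\varepsilon+hq)-F_{\mathcal A}(\varepsilon)+O_{\mathsf P}(r^{2+p/2}).
$$
The variables $\varepsilon_i+hq_i$ are bounded and centered. Because $\mathsf E\varepsilon_iq_i=0$, their standard deviation satisfies $0\le s_h-s_0\le Ch^2$. By Lemmas 3(a) and 2(a), the right side is at most
$$
(s_h-s_0)\,\mathsf E\sup_{\eta\in\mathcal A}\langle g,\eta\rangle+O_{\mathsf P}(r^{2+\theta})\le Ch^2r^2+O_{\mathsf P}(r^{2+\theta}).
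$$
Taking $h=\pm r^{\theta/2}$ gives $\langle q,\hat\eta\rangle=O_{\mathsf P}(r^{2+\theta/2})$.

**The score equation.** Put $\hat\varepsilon_i=-\partial_\eta\ell_i(\hat\xi,\hat\eta_i)$ and $\widehat S=\langle\hat\varepsilon,1\rangle$. Since $\hat\xi$ is interior, $\partial_\xi\widehat{\mathcal L}(\hat\xi,\hat\eta)=\mu'(\hat\xi)\widehat S$. By Lemma 1, $\partial_\xi^2\widehat{\mathcal L}(\xi,\hat\eta)=(1+\xi_0)^{-2}+O_{\mathsf P}(r)$ uniformly between $\xi_0$ and $\hat\xi$. Thus (6) yields
$$
\hat t\,\{1+O_{\mathsf P}(r)\}=N_k-(1+\xi_0)^2\{\kappa M(\hat\eta)-\mu'(\hat\xi)\widehat S\}+O_{\mathsf P}(r^{2+\theta}+\|\hat\delta\|_3^3).\tag{7}
$$
Here $M(\hat\eta)=O_{\mathsf P}(r^2)$ by Lemma 2(a). The Kullback–Leibler divergence has zero gradient at the truth, so (5) also gives
$$
\widehat G=M(\hat\eta)+O_{\mathsf P}(r^{2+p/2}+r|\hat t|).\tag{8}
$$

**Conclusion of the proof.** For $\omega=1+\xi$ we have $\mu=0$. Then (7) gives $\hat t=O_{\mathsf P}(k^{-1/2}+r^2)=O_{\mathsf P}(r^{1+p/2})$. Substituting this bound in (7) and (8) proves the theorem. ∎

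### Proof of Theorem 2

Put $\chi=\|\hat\delta\|_3^3$. Since $\hat\delta$ is bounded, $\chi=O_{\mathsf P}(r^2)$. Note also that $1/B\le r^{2\gamma}$.

**First analysis of $\widehat S$.** Write $\hat\phi=\operatorname{clamp}(\hat f)$, where $\hat f=h_0+B\hat w$, $h_0\in\mathcal H_0$ and $\hat w\in\mathcal C$. By Assumption 1, the set $\mathcal O=\{i:\hat f_i\notin(\phi_L,\phi_U)\}$ has at most $Ck\chi$ elements. Define
$$
\Lambda(w)=\frac1k\sum_{i\notin\mathcal O}\hat\varepsilon_i\frac{w_i}{\hat\phi_i},\qquad\lambda=\sup_{w\in\mathcal C}\Lambda(w).
$$
For $w\in\mathcal C$ and small $s>0$, moving $\hat w$ to $\hat w+s(w-\hat w)$ changes the risk by at most
$$
-sB\Lambda(w-\hat w)+CsB\chi+o(s).
$$
Optimality therefore gives $\lambda\le\Lambda(\hat w)+C\chi$. Since $\phi_0-h_0\in2B_0\mathcal C$, we also have $B\Lambda(\hat w)\le\Lambda(\hat f-\phi_0)+2B_0\lambda$. Combining the two,
$$
|\Lambda(\phi_0)|\le B_0\lambda\le C|\Lambda(\hat f-\phi_0)|/B+C\chi .
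$$
Now $\widehat S=\Lambda(\hat f)+O(\chi)$ and $\Lambda(\hat f-\phi_0)=\langle\hat\varepsilon,1-e^{-\hat\delta}\rangle+O(\chi)$. Hence
$$
\widehat S=\{1+O(1/B)\}\,\langle\hat\varepsilon,1-e^{-\hat\delta}\rangle+O(\chi).
$$
We have $\hat\varepsilon_i=-\partial_\eta\ell_i(\xi_0,\hat\delta_i)+O(|\hat t|)$. The random function $a\mapsto-\partial_\eta\ell_i(\xi_0,a)(1-e^{-a})-\varepsilon_ia$ has derivative $O(|a|)$ and mean $-Ia^2+O(|a|^3)$. Lemma 2(b) then gives
$$
\widehat S=\langle\varepsilon,\hat\delta\rangle-I\|\hat\delta\|_2^2+O_{\mathsf P}(r^{2+\theta}+\chi+r|\hat t|).\tag{9}
$$
In particular $\widehat S=O_{\mathsf P}(r^2)$, and (7) yields $\hat t=O_{\mathsf P}(r^{1+p/2})$.

By (5), we now have $-\widehat{\mathcal L}(\hat\xi,\delta+\mu(\hat\xi))=M(\delta)+O_{\mathsf P}(r^{2+p/2})$, uniformly over $\delta\in\log(\mathcal F/\phi_0)$ with $\|\delta\|_2\le Kr$. Taking the supremum over these $\delta$,
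$$
\widehat G=M(\hat\delta)+O_{\mathsf P}(r^{2+p/2})=\sup_\delta M(\delta)+O_{\mathsf P}(r^{2+p/2}).\tag{10}
$$

**Analysis of the overfit.** Let $\mathcal V_\pm=(B\pm2B_0)\mathcal C/\phi_0$. Then $\tau(\mathcal V_-)\subset\log(\mathcal F/\phi_0)\subset\tau(\mathcal V_+)$. Lemma 4(a) gives $\mathcal G(b)\le Cr^2$. By concavity, changing the budget by a bounded amount changes $\mathcal G$ by $O(r^2/B)$.

For deterministic $|h|\le1/2$ and fixed $K'$, Lemmas 3(a) and 4(b) give
$$
\sup_{\delta\in\tau((1+h)\mathcal V_+),\ \|\delta\|_2\le K'r}\{M(\delta)+c_0\|\delta\|_3^3\}\le\mathcal G((1+h)b)+O_{\mathsf P}(r^{2+\theta}).\tag{11}
$$
Conversely, every $v\in\mathcal V_-^\flat$ has $\|v\|_\infty\le\sqrt r$ and $\|v\|_2\le Cr$. Thus $\|\tau(v)-v\|_2\le Cr^{3/2}$ and $\mathcal D(\tau(v))=\frac I2\|v\|_2^2+O(r^{5/2})$. By Lemmas 2(a), 3(a) and 4(a), the supremum in (10) is at least $\mathcal G(b)-O_{\mathsf P}(r^{2+\theta})$ when $K$ is large. Comparing with (11) at $h=0$, we conclude that
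$$
\widehat G=\mathcal G(b)+O_{\mathsf P}(r^{2+\theta}),\qquad\chi=O_{\mathsf P}(r^{2+\theta}).\tag{12}
$$

**Second analysis of $\widehat S$.** Write $\hat\delta=\tau(\hat v)$ with $\hat v\in\mathcal V_+$, and put $\delta_h=\tau((1+h)\hat v)$. By (3) and the boundedness of $\tau$, we have $|\delta_h-(1+h)\hat\delta|\le C\hat\delta^2$ coordinatewise. This difference lies in a deterministic tame set, and its squared norm is at most $C\chi$. Lemma 2(a), (2) and (12) give
$$
M(\delta_h)=(1+h)\langle\varepsilon,\hat\delta\rangle-\frac I2(1+h)^2\|\hat\delta\|_2^2+O_{\mathsf P}(r^{2+\theta}).
$$
By (9), (10) and (12), this equals $\mathcal G(b)+h\widehat S+O_{\mathsf P}(h^2r^2+r^{2+\theta})$. By (11) and concavity, it is also at most $\mathcal G(b)+hb\mathcal G'(b)+O_{\mathsf P}(r^{2+\theta})$. Taking $h=\pm r^{\theta/2}$ shows that
$$
\widehat S=b\,\mathcal G'(b)+O_{\mathsf P}(r^{2+\theta/2}).
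$$

**Conclusion of the proof.** Insert this estimate, (8) and (12) in (7), and use $\mu'(\xi_0)=1/(1+\xi_0)-\omega'(\xi_0)/\omega(\xi_0)$. This gives the expansion of $\hat\xi$. Finally, (9) and (10) give $\widehat G-\widehat S=\frac I2\|\hat\delta\|_2^2+O_{\mathsf P}(r^{2+\theta})$. ∎

### Proof of Theorem 3

By Lemma 5, Theorem 2 applies with $p=1$ and $r^3=CB(\log k)^3/k$, and its remainder has the required order. It suffices to prove
$$
\mathcal G(b)=\frac14\bigl(dI\|1/\sigma_0\|_2^2\bigr)^{1/3}\Bigl(\frac{6\pi b}k\Bigr)^{2/3}\{1+O(k^{-\theta})\},\tag{13}
$$
in case (ii) on a set of designs whose probability tends to one. Indeed, (13) at $b$ and at $(1\pm k^{-\theta/2})b$, together with concavity, gives $b\mathcal G'(b)=\{2/3+O(k^{-\theta/2})\}\mathcal G(b)$. The term in braces in Theorem 2 is then $\{\frac23(\log(\omega/\omega_*))'(\xi_0)+O(k^{-\theta/2})\}\mathcal G(b)$.

**Case (i).** Order the design, and let $\mathrm V$ be twice the norm whose unit ball is $\mathcal C$. A stump has total variation at most $2$, so $\mathrm{TV}\le\mathrm V$. The identity
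$$
f_j=\frac{f_1+f_k}2+\sum_{i<k}\frac{f_{i+1}-f_i}2\operatorname{sign}(j-i-\tfrac12)
$$
gives $\mathrm V\le\mathrm{TV}_0$. Now (13) is Lemma 6 with $y_i=\sqrt Ig_i/\sigma_{0i}$ and $\Delta_i=I/\sigma_{0i}^2$. This computation uses only that $\sigma_0$ is bounded above and away from zero.

**Case (ii).** After rescaling $b$, we may take $\sigma_0=1$. Let $\mathcal C_j$ and $\mathrm{TV}^j$ refer to the $j$-th coordinate, and let $\mathcal G_1$ be the function from case (i). We show that $\mathcal G(b)=d\,\mathcal G_1(b/d)\{1+O(k^{-\theta})\}$.

Consider the tame sets
$$
\mathcal A_j=\{f:\bar f=0,\ \|f\|_\infty\le1,\ \mathrm{TV}^j(f)\le2b\}.
$$
The rankings along two distinct coordinates differ by a uniform permutation $\varsigma$. For fixed centered vectors $f,f'$, the variable $\langle f,f'\circ\varsigma\rangle$ is sub-Gaussian at scale $C\|f\|_2\|f'\|_\infty/\sqrt k$ (Barber, 2024). By symmetry, the roles of $f$ and $f'$ can be exchanged.

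Let $j\ne l$. Chaining in sup norm, as in Lemma 2(b), bounds the expected supremum of $|\langle f,f'\rangle|$ by $C\rho r^{3/2}$, over $f\in\mathcal A_j$ and $f'\in\mathcal A_l$ of norm at most $\rho$. Divide by $\rho^2$, sum over dyadic $\rho\ge r$ and apply Markov's inequality. With probability tending to one, the design satisfies
$$
|\langle f,f'\rangle|\le r^{1/4}(r^2+\|f\|_2^2+\|f'\|_2^2)\quad\text{for all }f\in\mathcal A_j,\ f'\in\mathcal A_l,\ j\ne l.\tag{14}
$$
Fix such a design.

For the upper bound, choose for each $v\in b\mathcal C$ a decomposition $v=\sum_jv^j$, with $v^j\in b_j\mathcal C_j$ and $\sum_jb_j\le b$. Take a fine partition in whose cells each component varies by at most $\sqrt r/d$. Every element of $(b\mathcal C)^\flat$ then has the form $v=\bar v+\sum_jf^j$, with $f^j\in\mathcal A_j$ and $\sum_j\mathrm{TV}^j(f^j)\le2b$. By (14), with $s=1-Cr^{1/4}$,
$$
\Phi(v)\le\frac{\bar g^2}2+\frac1s\sum_j\Phi(sf^j)+Cr^{9/4},\qquad k\sum_j\Phi(sf^j)\le\sum_jP_{\mathrm{TV}^j}(\lambda)+2b\lambda .
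$$
Take for $\lambda$ the value $\lambda_*$ associated with the budget $b/d$. Lemmas 4(a) and 6 give the upper bound.

For the lower bound, let $v^j$ maximize $\Phi$ over the closure of $((b/d)\mathcal C_j)^\flat$, and let $f^j\in\mathcal A_j$ be its centered version. Then $\Phi(f^j)\ge\Phi(v^j)-\bar g^2/2$, $\|f^j\|_2\le Cr$ and $\sum_jf^j\in(b+1)\mathcal C$. By (14) and Lemma 4(a),
$$
\mathcal G(b+1)\ge\sum_j\mathsf E\Phi(f^j)-Cr^{9/4}\ge d\,\mathcal G_1(b/d)-Cr^{2+\theta}.
$$
Since $\mathcal G(b+1)\le(1+1/b)\mathcal G(b)$, this proves (13). ∎

### Proof of Theorem 4

By Lemma 5, Theorem 2 applies in both cases and gives
$$
\xi_0+N_k-\hat\xi=(1+\xi_0)^2\kappa\,\mathcal G(b)+O_{\mathsf P}(r^{2+\theta}),\qquad\mathcal G(b)\le Cr^2 .
$$

**Part (a).** Here $r^2\le C(B/k)^{2/3}(\log k)^{2D}$, so $r^{2+\theta}=o((B/k)^{2/3})$. The class contains the stumps along the coordinate with distinct values. Case (i) of (13) therefore gives $\mathcal G(b)\ge C^{-1}(B/k)^{2/3}$.

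**Part (b).** Here $p=2d/(d+1)$ and $r^2\le C\varrho\log k$. Since $\varrho\le k^{-1/(2d+1)}$ and $\varrho\sqrt k\to\infty$, both $r^{2+\theta}$ and $N_k$ are $o_{\mathsf P}(\varrho)$. It remains to show that $\mathcal G(b)\ge\varrho/C$.

We first recall an embedding, for which see Mao et al. (2024). Let $f$ be smooth with compact support. Fourier inversion in polar coordinates gives
$$
f(x)=\int_{S^{d-1}}f_\vartheta(\vartheta\cdot x)\,d\vartheta,
$$
where the Fourier transform of $f_\vartheta$ at $s$ is a constant times $|s|^{d-1}$ times that of $f$ at $s\vartheta$. On a bounded interval, the Sobolev norm $\|f_\vartheta\|_{H^1(\mathbb R)}$ controls the supremum and the total variation of $f_\vartheta$. So the integrand, restricted to the design, lies in $C\|f_\vartheta\|_{H^1}\mathcal C$. Plancherel's identity gives $\int\|f_\vartheta\|_{H^1}^2d\vartheta\le C\|f\|_{H^{(d+1)/2}}^2$. Hence $f\in C\|f\|_{H^{(d+1)/2}}\,\mathcal C$.

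Let $m=\lfloor(B\sqrt k)^{2/(2d+1)}\rfloor$, so that $m^d/k\asymp\varrho$. Fix a smooth $\psi\ne0$ supported in $(0,1)^d$, and put $\psi_j(x)=\psi(mx-j)$ for $j\in\{0,\dots,m-1\}^d$. These functions have disjoint supports. Since $k/m^d\ge k^{1/(2d+1)}$, Bernstein's inequality shows that $\|\psi_j\|_2^2\asymp m^{-d}$ for all $j$, with probability tending to one. For a small fixed $\beta>0$, take
$$
f=\beta\sqrt{m^d/k}\,\sum_j\operatorname{sign}\bigl(\langle g,\psi_j/\sigma_0\rangle\bigr)\,\psi_j .
$$
The signed sum has $H^n$ norm at most $Cm^n$ for each fixed integer $n\ge0$, and hence for $n=(d+1)/2$ by interpolation. Therefore $f\in C\beta m^{d+1/2}k^{-1/2}\mathcal C\subset b\,\mathcal C$ when $\beta$ is small. Finally,
$$
\mathcal G(b)\ge\mathsf E\,\Phi(f/\sigma_0)\ge(\beta/C-C\beta^2)\,m^d/k,
$$
which is of order $\varrho$ for small $\beta$. ∎
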